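# Bicriteria Approximation Schemes for Kalman Filtering Sensor Selection on Bounded-Degree Networks with Small Separators, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unless $P=NP$, no constant-factor approximation exists for choosing $B$ sensors to minimize the steady state mean square error of a Kalman filter. We show that the interconnection graph governs how much of this hardness survives a small increase in the budget. We consider $n$-state networks of bounded degree with independent noises, identical sensor costs and a local sensing condition. The condition holds, for instance, if every state can be measured exactly, or if every state can be measured, all noises have unit variance and the coupling weights are bounded. The dynamics need not be stable, symmetric or nonnegative. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm whose error is within a factor $1+\varepsilon$ of the best error attainable with $B$ sensors. It uses at most $(1+\varepsilon)B$ sensors on graphs of bounded treewidth, and at most $B+\varepsilon\sqrt{nB}$ on planar graphs and graphs excluding a fixed minor. Conversely, unless $P=NP$, even an error factor of $2^n$ cannot be guaranteed with $B+n^{1-\delta}$ sensors on trees, with $O(B)$ sensors on planar graphs, or with $B+\varepsilon_0n$ sensors on general graphs, for some $\varepsilon_0>0$.

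## I. Introduction

A designer who instruments a large network must decide where a limited number of sensors should go. For a linear system driven by Gaussian noise, the standard criterion is the trace of the steady state error covariance of the Kalman filter. Minimizing this mean square estimation error (MSEE) under a budget is the *Kalman filtering sensor selection (KFSS)* problem. In this paper, we ask on which networks it can be solved nearly optimally. We first review related work.

In [2], the problem was shown to be NP-hard. In [1], Ye, Roy and Sundaram ruled out every constant approximation factor, even for stable systems with identical sensor costs, through a connection to sparse solutions of linear equations (see also [3] and the recent survey [4]). They asked which classes of systems admit near-optimal algorithms.

In [5], the authors bounded the error reduction achieved by greedy selection in terms of the numerical data of the system. The paper [6] gave near-optimal algorithms for static problems in which the budget is large compared with the dimension. The paper [7] gave a graph-based solution for networks driven by a single noise input. Here, noise enters at every node, the budget is arbitrary, and the guarantee concerns the error itself.

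For graphical models, [8] used the fact that an observed variable splits a chain into independent pieces. The paper [9] gave an approximation scheme for static Gaussian fields of bounded treewidth, with a running time that depends on the condition number. These results do not cover KFSS, where each node carries an infinite time series. Indeed, we show that KFSS with an exact budget is inapproximable on trees.

Our first and main contribution is an approximation scheme for bounded-degree networks with independent noises and a local sensing condition (Assumption 1). If the graph has separators of size $O(n^\gamma)$ that can be found efficiently, the scheme comes within a factor $1+\varepsilon$ of the optimal MSEE using $\varepsilon B^{1-\gamma}n^\gamma$ additional sensors. Bounded treewidth gives $\gamma=0$, and planarity gives $\gamma=1/2$. The system may be unstable, and the optimal error may be exponentially large. To our knowledge, no approximation scheme was known in this setting, even for trees.

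The scheme spends the additional sensors on thin, fully instrumented bands. We prove that such a band screens the region inside it from all other sensors, however poorly either side is observed. Spatial decay of optimal gains is known under uniform stabilizability and detectability of the whole system [10]. A sparse selection need not have that property, and we do not require it.

Our second contribution is a set of hardness results for stable systems. Additional sensors are needed on trees. On planar graphs, no constant multiple of $B$ suffices. Moreover, reducing our planar overhead factor of $O(\sqrt n)$ to $n^{1/2-\delta}$ would give a randomized $O(m^{1-2\delta})$-approximation for the sparsest solution of a linear system in $m$ unknowns. Together, the results divide the minor-closed graph classes into three levels (Corollary 2).

Several of our tools are borrowed. The screening proof uses the hole-filling argument from elliptic equations [11]. Assumption 1(b) is a form of the localizability condition of [12]. Approximation by separators goes back to [13]. The reductions encode constraints in unobservable eigenvectors as in [14], cross wires by a linear version of the gadget in [15], and protect internal wires from probing in the spirit of [16].

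Section II formulates the problem. Section III presents the approximation scheme, Section IV proves the hardness results, and Section V concludes. The lemmas are proved in the appendix.

### A. Notation and terminology

We write $\mathbf e_i$ for the $i$th standard basis column vector and $\|x\|_W^2=x^TWx$. For a set $S$ of sensors, $C_S$ consists of the corresponding rows of $C$, and $V_S$ is the corresponding principal submatrix of $V$. Distances are graph distances. If all degrees are at most $\Delta\ge3$, a ball of radius $L$ has at most $\Delta^{L+1}$ nodes. Inputs are rational, and running times count bit operations.

## II. Problem Formulation

Consider the system and the scalar candidate sensors
$$x[k+1]=Ax[k]+w[k],\qquad y_s[k]=C_sx[k]+v_s[k],\quad s\in\mathcal Q,$$
where $x[k]\in\mathbb R^n$. The noises $w$ and $v$ are independent, white, zero-mean and Gaussian, with diagonal covariances $W\succ0$ and $V\succeq0$.

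The system comes with an undirected graph $G$ on $\{1,\dots,n\}$ of maximum degree at most $\Delta$, where $\Delta\ge 3$. For $i\ne j$, the entry $A_{ij}$ may be nonzero only if $ij$ is an edge. Each sensor has a node as its *site*, and $C_s$ is supported on that site and its neighbors. Each node is the site of at most $\Delta$ sensors. Let $\mathcal Q(P)$ be the set of sensors sited in a node set $P$.

Call $S\subseteq\mathcal Q$ detectable if $(A,C_S)$ is detectable. The a priori error covariance then converges to a solution $\Sigma=\Sigma(S)$ of the Riccati equation [17]
$$\Sigma=A\Sigma A^T+W-A\Sigma C_S^T(C_S\Sigma C_S^T+V_S)^{-1}C_S\Sigma A^T.\tag{1}$$
If $S$ is not detectable, we set every $\Sigma(S)_{ii}=+\infty$. Let $J(S)=\operatorname{trace}\Sigma(S)$.

**Problem 1 (KFSS).** Given the system, its graph and an integer $1\le B\le|\mathcal Q|$, find a selection attaining $\mathrm{OPT}=\min\{J(S):|S|\le B\}$.

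We work with the dual control problem. An *$S$-trajectory from node $i$* is a sequence $(\xi_k,u_k)_{k\ge0}$ with
$$\xi_0=\mathbf e_i,\qquad \xi_{k+1}=A^T\xi_k+C^Tu_k,\qquad\operatorname{supp}(u_k)\subseteq S.\tag{2}$$
Its *cost* is $\sum_k(\|\xi_k\|_W^2+\|u_k\|_V^2)$.

**Assumption 1 (local sensing).** For fixed constants $\kappa$ and $r$, one of the following holds.

(a) Each node is the site of one sensor, $C=I$, and $AVA^T\preceq\kappa W$.

(b) We have $V\succ0$, $AWA^T\preceq\kappa W$ and $CWC^T\preceq\kappa V$. From every node $i$ there is a $\mathcal Q$-trajectory of cost at most $\kappa W_{ii}$ that vanishes from time $r$ on and involves only nodes and sites within distance $r$ of $i$.

**Remark 1.** With $C=I$ and $V=0$, condition (a) holds for every $A$. With $C=W=V=I$, it says that $\|A\|_2^2\le\kappa$. Condition (b) allows indirect measurements and states that cannot be measured. Its trajectory requirement says that, if all nearby sensors were installed, their last $r$ readings would predict $x_i$ with error variance at most $\kappa W_{ii}$, whatever the earlier state.

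Assumption 1 is in force throughout. We use the following standard duality.

**Lemma 1.** A selection $S$ is detectable if and only if every node has an $S$-trajectory of finite cost. In that case the minimum cost from node $i$ is attained and equals $\Sigma(S)_{ii}$.

In particular, adding sensors never increases $\Sigma(S)_{ii}$.

## III. Approximation Schemes

### A. Screening by a band of sensors

We first show that the sensors in a thin band around a region are almost as useful to that region as all the sensors outside it.

**Theorem 1.** Under Assumption 1, for every $\delta\in(0,1/2]$ there is an integer $L=O(\log(1/\delta))$, depending only on $\delta,\Delta,\kappa,r$, with the following property. Let $P$ be a node set, let $T\subseteq\mathcal Q(P)$, and suppose that $S^+=T\cup\mathcal Q(P^c)$ is detectable. Then every $i\in P$ has a trajectory of cost at most $(1+\delta)\Sigma(S^+)_{ii}$ that uses only $T$ and sensors sited at distances $1,\dots,L$ from $P$. If $C=I$ and $V=0$, this holds with $\delta=0$ and $L=2$.

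*Proof.* Let $(\xi,u)$ be an optimal $S^+$-trajectory from $i$. *Layer $l$* consists of the nodes at distance $l$ from $P$, together with the sensors sited there. We allow $l=\infty$. Write $\xi^{(l)},u^{(l)}$ for the restrictions to layer $l$, and put
$$a_l=\sum_k\|\xi_k^{(l)}\|_W^2,\qquad b_l=\sum_k\|u_k^{(l)}\|_V^2,\qquad E_j=\sum_{l\ge j}(a_l+b_l).$$
Since $W$ and $V$ are diagonal, $E_0=\Sigma(S^+)_{ii}$.

In case (a), put $r=0$ and $\lambda=\kappa$. In case (b), put $\lambda=1+4r\Delta^{r+1}\kappa^2$. We claim that for every $j\ge1$ there is a trajectory from $i$ that uses only $T$ and the sensors of layers $1,\dots,j+2r+1$, and has cost at most
$$E_0-E_j+(1+\lambda)(E_j-E_{j+r+2}).\tag{3}$$

Let $m=j+r$, and let $(\bar\xi,\bar u)$ be $(\xi,u)$ with all layers beyond $m$ set to zero. The truncation violates (2) by the defect
$$d_k=\bar\xi_{k+1}-A^T\bar\xi_k-C^T\bar u_k.$$
Only equal or adjacent layers interact. Hence $d_k$ agrees with $A^T\xi_k^{(m+1)}+C^Tu_k^{(m+1)}$ on layer $m$, agrees with $-A^T\xi_k^{(m)}-C^Tu_k^{(m)}$ on layer $m+1$, and vanishes elsewhere.

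*Case (a).* Here $m=j$, and the terms involving $u$ drop out because $C=I$. The pair $(\bar\xi,\bar u+d)$ satisfies (2) and uses only the permitted sensors. The layers below $j$ cost $E_0-E_j$. Since $\|A^Tz\|_V^2\le\kappa\|z\|_W^2$ for all $z$, the remaining layers cost at most
$$a_j+\big(\sqrt{b_j}+\sqrt{\kappa a_{j+1}}\big)^2+\kappa a_j\le(1+\kappa)(a_j+b_j+a_{j+1}).$$
This gives (3).

*Case (b).* The two matrix inequalities give $\sum_k\|d_k\|_W^2\le2\kappa(E_m-E_{m+2})$. For every time $k$ and node $v$, take the local trajectory from $v$ in Assumption 1(b), delay it to start at time $k+1$, multiply it by $-(d_k)_v$, and add it to $(\bar\xi,\bar u)$. This cancels the defects, so the result satisfies (2).

The correction is supported on layers $j,\dots,j+2r+1$. At each time, each coordinate receives at most $r\Delta^{r+1}$ terms. By the Cauchy–Schwarz inequality, the correction costs at most $2r\Delta^{r+1}\kappa^2(E_m-E_{m+2})$. The layers below $j$ are unchanged, and the remaining layers cost at most
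$$2(E_j-E_{m+1})+4r\Delta^{r+1}\kappa^2(E_m-E_{m+2})\le(1+\lambda)(E_j-E_{m+2}).$$
This proves the claim.

The trajectory in the claim is itself an $S^+$-trajectory, so (3) is at least $E_0$. Rearranging,
$$E_{j+r+2}\le\frac{\lambda}{1+\lambda}E_j\qquad(j\ge1).$$
For $j=1+h(r+2)$, the bound (3) is therefore at most
$$E_0+\lambda E_j\le\Big(1+\lambda\big(\tfrac{\lambda}{1+\lambda}\big)^h\Big)E_0.$$
Take the least $h\ge0$ that makes the factor at most $1+\delta$, and set $L=j+2r+1$. If $C=I$ and $V=0$, we may take $\lambda=r=h=0$, which gives $L=2$. ∎

### B. The algorithm

For a nonempty node set $P$ and $T\subseteq\mathcal Q(P)$, define
$$f(P,T)=\sum_{i\in P}\Sigma\big(T\cup\mathcal Q(P^c)\big)_{ii},$$
and put $f(\emptyset,\emptyset)=0$. This is the error in $P$ when all outside sensors are provided free of charge.

A *plan* is a partition of the nodes together with a set $T_P\subseteq\mathcal Q(P)$ for each part $P$. Its *size* is $\sum_P|T_P|$, its *value* is $\sum_Pf(P,T_P)$, and its *cut edges* are the edges joining different parts.

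We will search over partitions in which each part contains few sensors of an optimal selection. The parts themselves may be very large. A *hierarchy* is a rooted binary tree whose leaves are the nodes of $G$. The set of leaves below a tree vertex is a *cluster*. A partition of a cluster $X$ is *admissible* if it is $\{X\}$, or if it is formed as follows. Choose a cluster $Y\subseteq X$ with children $Y_1,Y_2$, take $X\setminus Y$ as a part if it is nonempty, and add admissible partitions of $Y_1$ and $Y_2$.

For rational $0<\gamma<1$, call a class of graphs *$(\sigma,\gamma)$-separable* if every set $X$ of at least two nodes can be split, in polynomial time, into two sets of size at most $2|X|/3$ joined by at most $\sigma|X|^\gamma$ edges. Bounded-degree graphs excluding a fixed minor, including bounded-degree planar graphs, have $\gamma=1/2$ [18]. Grids of fixed dimension $d\ge2$ have $\gamma=1-1/d$ [19].

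**Lemma 2.** Suppose that $G$ has treewidth at most $t$ (in which case put $\gamma=0$), or belongs to a $(\sigma,\gamma)$-separable class. There are a constant $K$, depending only on $\Delta,t,\sigma,\gamma$, and a hierarchy, computable in polynomial time, with the following property. For every $\ell\ge\Delta$ and every selection $S^*$ with $|S^*|\le B$, some admissible partition of the nodes has at most $2\ell$ sensors of $S^*$ in each part and at most $K(B/\ell)^{1-\gamma}n^\gamma$ cut edges.

**Lemma 3.** Detectability of $S$ can be decided in polynomial time. For detectable $S$, each $\Sigma(S)_{ii}$ can be computed to relative accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

We can now prove the main result.

**Theorem 2.** Fix $\Delta,\kappa,r$, and fix either a treewidth bound $t$ (with $\gamma=0$) or a $(\sigma,\gamma)$-separable class. Let $\varepsilon\in(0,1/2]$. For instances of Problem 1 on these graphs that satisfy Assumption 1, a deterministic algorithm returns a selection $S$ with
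$$|S|\le B+\varepsilon B^{1-\gamma}n^\gamma,\qquad J(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$
Its running time is $n^{(1/\varepsilon)^{O(1)}}$ times a polynomial in the input length. If $C=I$ and $V=0$, the bound on the error improves to $(1+2^{-n})\,\mathrm{OPT}$, for arbitrary $A$ supported on $G$.

*Proof.* Let $\delta=\varepsilon/4$ and take $L$ from Theorem 1. Let $\ell\ge\Delta$ be the least integer with $2\Delta^{L+2}K\ell^{\gamma-1}\le\varepsilon$. Since $L=O(\log(1/\varepsilon))$, we have $\ell=(1/\varepsilon)^{O(1)}$. Put
$$c_{\max}=\big\lfloor\varepsilon B^{1-\gamma}n^\gamma/(2\Delta^{L+2})\big\rfloor.$$

> **Algorithm 1**
> 1. Build the hierarchy of Lemma 2.
> 2. For each cluster or difference of nested clusters $P$, and each $T\subseteq\mathcal Q(P)$ with $|T|\le2\ell$, compute $\tilde f(P,T)$ with $f\le\tilde f\le(1+\delta)f$.
> 3. Minimize $\sum_P\tilde f(P,T_P)$ over plans with an admissible partition, all $|T_P|\le2\ell$, size at most $B$, and at most $c_{\max}$ cut edges.
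> 4. Return all the sets $T_P$, together with every sensor sited within distance $L$ of an endpoint of a cut edge.

*Running time.* Step 2 uses Lemma 3 a total of $n^{O(\ell)}$ times. Step 3 is a dynamic program. Let $F(X,a,c)$ be the corresponding minimum for a cluster $X$, with size at most $a$ and at most $c$ cut edges inside $X$. Then $F(X,a,c)$ is the least of the following quantities:

- $\tilde f(X,T)$, where $|T|\le\min(a,2\ell)$;
- $\tilde f(X\setminus Y,T)+F(Y_1,a_1,c_1)+F(Y_2,a_2,c_2)$, where $Y\subseteq X$ is a cluster with children $Y_1,Y_2$, $|T|\le2\ell$, $|T|+a_1+a_2\le a$ and $c_1+c_2+\chi\le c$.

Here $\chi$ counts the edges joining two of the sets $X\setminus Y$, $Y_1$, $Y_2$. The table has polynomially many entries, each with $n^{O(\ell)}$ choices.

*Number of sensors.* Each cut edge adds at most $2\Delta^{L+2}$ sensors in Step 4. The choice of $c_{\max}$ gives the stated bound.

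*Error.* We may assume that $\mathrm{OPT}$ is finite. Let $S^*$ be optimal. Take the partition from Lemma 2 and put $T_P=S^*\cap\mathcal Q(P)$. By the choice of $\ell$, this plan is feasible in Step 3. Since $S^*\subseteq T_P\cup\mathcal Q(P^c)$, its value is at most
$$\sum_P\sum_{i\in P}\Sigma(S^*)_{ii}=\mathrm{OPT}.$$
Hence the plan found in Step 3 has value at most $(1+\delta)\mathrm{OPT}$.

Let $P$ be a part of the plan found. Every node at distance $1,\dots,L$ from $P$ is within distance $L$ of an endpoint of a cut edge. Thus the output $S$ contains all sensors used by the trajectories of Theorem 1 for $(P,T_P)$. By Lemma 1, $S$ is detectable and
$$J(S)\le(1+\delta)\sum_Pf(P,T_P)\le(1+\delta)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
If $C=I$ and $V=0$, Theorem 1 loses nothing, and Step 2 can be run with accuracy $2^{-n}$. ∎

For systems with a fixed contraction margin, the additional sensors can be removed again.

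**Corollary 1.** In the setting of Theorem 2, suppose also that $W=I$ and $\|A\|_2\le\rho$ for a fixed $\rho<1$. Then, for each fixed $\varepsilon>0$, a selection with $|S|\le B$ and $J(S)\le(1+\varepsilon)\mathrm{OPT}$ can be found in polynomial time.

*Proof.* Let $S'$ be obtained from a selection $S$ by deleting $h$ sensors. Both $\Sigma=\Sigma(S)$ and $\Sigma'=\Sigma(S')$ lie between $I$ and $(1-\rho^2)^{-1}I$. Let $\mathcal R(\cdot)$ be the right side of (1) for $S$, and let $\Phi$ be the closed-loop matrix of the steady state filter for $S$.

Applying the gain of that filter to the prior $\Sigma'$ gives $\mathcal R(\Sigma')\preceq\Sigma+\Phi(\Sigma'-\Sigma)\Phi^T$. Conditioning on $h$ more scalars changes a covariance by rank at most $h$. Hence $\Sigma'=\mathcal R(\Sigma')+E$, where $0\preceq E\preceq\Sigma'$ and $\operatorname{rank}E\le h$.

Also $\Phi\Sigma\Phi^T\preceq\Sigma-I\preceq\rho^2\Sigma$, so $\|\Phi^k\|_2^2\le\rho^{2k}/(1-\rho^2)$. Iterating, we obtain $\Sigma'-\Sigma\preceq\sum_k\Phi^kE(\Phi^k)^T$, and therefore
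$$J(S')\le J(S)+h/(1-\rho^2)^3.$$
Run Algorithm 1 with parameter $\varepsilon'$ and delete its at most $\varepsilon'\Delta n$ excess sensors. Since $\mathrm{OPT}\ge n$, a sufficiently small constant $\varepsilon'$ gives the result. ∎

## IV. Complexity Analysis

We say that an algorithm *succeeds with $g$ sensors* if it runs in polynomial time and always returns $S$ with $|S|\le g$ and $J(S)\le2^n\,\mathrm{OPT}$. All instances below are stable and have $C=W=I$.

We use two components. An *oscillator* with rational label $\theta\in(0,1)$ has two nodes $o,o'$ and dynamics
$$x_o[k+1]=\theta x_o[k]-x_{o'}[k],\qquad x_{o'}[k+1]=x_o[k].$$
Its output is $o$. Its eigenvalues lie on the unit circle, and different labels give different eigenvalues. A *relay* is a node whose next state is a weighted sum of its inputs, with weights $1$ unless stated otherwise. The relays form an acyclic network, and no other node feeds an oscillator.

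Let $A_0$ be the matrix of such a network, and let $\mu$ be an eigenvalue belonging to label $\theta$. An eigenvector $z$ for $\mu$ is determined by its freely chosen *amplitudes* $z_o$ at the oscillators with that label. Its value at a relay is $\mu^{-1}$ times the weighted sum of its values at the inputs. Thus all nonzero eigenvalues are semisimple, and each node *reads* a linear form in the amplitudes. An eigenvector with a nonzero eigenvalue is *hidden* from $S$ if it vanishes on $S$.

**Lemma 4.** Let $A=\rho A_0$ with $0<\rho<1$, let $C=W=I$, and let $V\in\{0,I\}$. There is an integer $p$, given by a fixed polynomial in the length of $A_0$, such that the following hold for all $\rho$, $S$ and $i$.

(a) $\Sigma(S)_{ii}\le2^p/(1-\rho^2)$.

(b) If every hidden eigenvector vanishes at $i$, then $\Sigma(S)_{ii}\le2^p$.

(c) If $z$ is hidden, every $S$-trajectory from $i$ satisfies $|z^T\xi_k|=\rho^k|z_i|$. Consequently $J(S)\ge1/(1-\rho^2)$.

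### A. Trees and general networks

**Theorem 3.** Suppose $P\ne NP$. Consider stable systems of maximum degree three with $C=W=I$ and $\|A\|_2\le4$. The following hold both for $V=0$ and for $V=I$.

(a) For every $\delta\in(0,1)$, no algorithm succeeds with $B+n^{1-\delta}$ sensors on trees.

(b) For some $\varepsilon_0>0$, no algorithm succeeds with $B+\varepsilon_0n$ sensors on general graphs.

*Proof.* Call $S$ *complete* if no eigenvector is hidden from it. Take $\rho=1-2^{-p-2n-1}$, so that $1/(1-\rho^2)>2^n\cdot n2^p$. By Lemma 4, if a complete selection of size $B$ exists, a successful algorithm must return a complete selection. In both constructions, each row and column of $A_0$ has at most four nonzero entries, of magnitude at most one. Hence $\|A\|_2\le4$.

(a) We reduce from 3SAT. Consider a formula with $m\ge2$ clauses of three literals each, where no clause contains complementary literals. Create a distinct label for each clause and for each pair of complementary literal occurrences.

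Each occurrence gets a *module*. This is a directed path of relays, each fed by its own oscillator, with one oscillator for the label of its clause and one for each pair containing the occurrence. The last relay is the output of the module. In clause $j$, the first two modules feed a relay $\mathsf p_j$. The third module and $\mathsf p_j$ feed a relay $\mathsf g_j$. Finally, $\mathsf g_j$ feeds the $j$th relay of a directed path of $m$ relays, whose last relay is the *root*. The graph is a tree of maximum degree three. We claim that it has a complete selection of at most $2m+1$ sensors if and only if the formula is satisfiable.

Suppose that the formula is satisfiable, and choose one true occurrence in each clause. Measure the root and the outputs of all unchosen modules. For every label, at most one oscillator lies in a chosen module. The amplitudes of the others are read individually, and the root then determines the remaining one. So the selection is complete.

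Conversely, let $S$ be complete with $|S|\le2m+1$. Let $Z_j$ consist of $\mathsf p_j$ and the three modules of clause $j$. The label of clause $j$ has three amplitudes, and every node outside $Z_j$ reads a multiple of the form read by $\mathsf g_j$. Thus $|S\cap Z_j|\ge2$. If no sensor lay outside $\bigcup_jZ_j$, we would need $3m>2m+1$ sensors. So exactly one sensor lies outside, and exactly two lie in each $Z_j$.

These two cannot be $\mathsf p_j$ and a node of the third module, since together with $\mathsf g_j$ such nodes read at most two independent forms. Hence some module of clause $j$ is read by neither sensor. Choose its occurrence. If two chosen occurrences were complementary, the two amplitudes of their common label would be read only by the single outside sensor, and an eigenvector would be hidden. The chosen literals therefore give a satisfying assignment. This proves the claim.

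Let the tree have $n_0$ nodes. Take $R=n_0^{\lceil1/\delta\rceil}$ copies, and join one leaf of each by a path of zero-weight edges. Put $B=R(2m+1)$. Since $n=Rn_0\le R^{1+\delta}$, we have $n^{1-\delta}<R$. For a satisfiable formula, the algorithm therefore returns a complete selection with at most $2m+1$ sensors in some copy. That copy yields a satisfying assignment in polynomial time.

(b) Given a cubic graph with $N$ vertices, create a relay for each vertex. For each edge, create an oscillator with its own label that feeds the relays of the two endpoints. Then $n=4N$. Every vertex cover is a complete selection. Conversely, moving each sensor on an oscillator to an adjacent relay turns a complete selection into a vertex cover.

Every vertex cover has at least $N/2=n/8$ vertices. By trying all $B$, a successful algorithm would approximate minimum vertex cover in cubic graphs within $1+8\varepsilon_0$. This is NP-hard for small $\varepsilon_0$ [20]. ∎

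**Remark 2.** The degree bound in Theorem 2 is needed even for trees with $V=0$, unless $P=NP$. Given a cubic graph, build a module for each vertex, with one label for each incident edge, and let all modules feed one relay. A vertex cover together with that relay is complete. Conversely, the modules that meet a complete selection form a vertex cover. Succeeding with $(1+\varepsilon)B$ sensors for every $\varepsilon$ would thus contradict [20].

### B. Planar networks

In the *sparsest solution* problem, we are given an integer matrix $M\in\mathbb Z^{d\times m}$, with columns $M_j$, and a nonzero integer vector $b$ in its range. We seek a rational solution of $Mx=b$ with the fewest nonzero entries. We may assume $d\le m$. It is NP-hard to approximate this problem within any constant factor [21], [22]. We know of no polynomial-time algorithm with ratio $m^{1-\delta}$ for any $\delta>0$.

The reduction in [1] lets the candidate sensors measure prescribed combinations of states. In our setting, these combinations must be computed inside a planar network, where the intermediate results can also be measured. The next lemma will make those measurements useless.

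Call $g_1,\dots,g_D\in\mathbb Z^d$ *masking vectors* if the following holds. Let $R\subseteq\{1,\dots,D\}$ and $Z\subseteq R\times\{1,\dots,m\}$ have at most $m$ elements each, and suppose $b\notin\operatorname{span}\{M_j:(i',j)\in Z\}$. Then the equations
$$g_i^T\Big(b-\sum_{(i',j)\in Z,\ i'>i}\beta_{i'j}M_j\Big)=0\qquad(i\notin R)\tag{4}$$
have no common solution $\beta$.

**Lemma 5.** (a) For $D=(m+1)^2$, the vectors $g_i=(1,i,\dots,i^{d-1})^T$ are masking. (b) For $D=4m$, vectors with independent uniform entries in $\{1,\dots,100m\}$ are masking with probability at least $3/4$.

**Theorem 4.** Consider stable systems on planar graphs of maximum degree three, with $C=W=I$ and $V=0$.

(a) If $P\ne NP$, no algorithm succeeds with $cB$ sensors, for any constant $c$.

(b) If an algorithm succeeds with $O(n^{1/2-\delta})B$ sensors for some $\delta\in(0,1/2)$, then the sparsest solution problem has a randomized polynomial-time $O(m^{1-2\delta})$-approximation.

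*Proof.* Given masking vectors, we build a system with $n=O(Dm)$ states and the following property. If $Mx=b$ has a solution with $B$ nonzero entries, then every $S$ with $J(S)\le2^n\mathrm{OPT}$ yields a solution with at most $|S|$ nonzero entries. Trying all $B\le m$ and using the two parts of Lemma 5 then proves (a) and (b).

*Construction.* Arrange cells in $D$ rows. There are $m+1$ *source columns* on the left, followed by $m$ *probe columns*. A cell with weight $\omega$ has twelve relays, whose inputs are
$$\begin{aligned}
&\mathsf h_2\leftarrow\mathsf h_1,&&\mathsf v_2\leftarrow\mathsf v_1,&&\mathsf s_2\leftarrow\mathsf h_1+\mathsf v_1,\\
&\mathsf h_3\leftarrow\mathsf h_2,&&\mathsf v_3\leftarrow\mathsf v_2,&&\mathsf s_3\leftarrow\mathsf s_2,\\
&\mathsf h_4\leftarrow\mathsf s_3-\mathsf v_3,\quad&&\mathsf v_4\leftarrow\mathsf s_3+(\omega-1)\mathsf h_3,\quad\\
&\mathsf h_5\leftarrow\mathsf h_4,&&\mathsf v_5\leftarrow\mathsf v_4.
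\end{aligned}$$
The relay $\mathsf h_1$ is fed by $\mathsf h_5$ of the cell to the left, and $\mathsf v_1$ by $\mathsf v_5$ of the cell above, when these cells exist. A cell maps horizontal and vertical signals $(h,v)$ to $(h,v+\omega h)$, with delay five.

The cell in row $i$ of probe column $j$ has $\omega=g_i^TM_j$. Every source cell has $\omega=0$ and also contains an oscillator. Oscillators share a label exactly when they are in the same column. The oscillator in row $i$ feeds $\mathsf h_5$ with weight $1$ and $\mathsf v_5$ with weight $g_i^Tb$. The *foot* of a column is its last relay $\mathsf v_5$.

The first ten relays of a cell form the cycle
$$\mathsf h_1,\mathsf s_2,\mathsf v_1,\mathsf v_2,\mathsf v_3,\mathsf h_4,\mathsf s_3,\mathsf v_4,\mathsf h_3,\mathsf h_2$$
with the chord $\mathsf s_2\mathsf s_3$. The terminals $\mathsf h_1,\mathsf v_1,\mathsf h_4,\mathsf v_4$ appear in the order left, top, right, bottom. The oscillator fits in the bottom right corner. So the graph is planar, with maximum degree three.

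Let $p$ be given by Lemma 4 for this network. We enlarge $p$ below, keeping it polynomial. Attach to the foot of each source column a *target* relay with input weight $\Gamma=2^{2p+n+2}$, where $n$ is the final number of nodes. Scale the whole matrix by $\rho=1-\Gamma^{-2}$. Targets feed nothing, so every trajectory of the network without targets remains a trajectory.

*Readings.* Fix a source column, an eigenvalue $\mu$ for its label, and amplitudes $a_1,\dots,a_D$. Put $\alpha_i=\mu^{5i}a_i$. Up to factors of modulus one, the readings are as follows.

- The foot of this source column reads $\sum_i\alpha_ig_i^Tb$. The other source feet read zero.
- The foot of probe column $j$ reads $\sum_i\alpha_ig_i^TM_j$.
- A node in row $i'$ of another source column reads a multiple of $\alpha_{i'}$.
- A node in probe cell $(i',j)$ reads a combination of $\alpha_{i'}$ and $\sum_{i<i'}\alpha_ig_i^TM_j$.

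*A sparse solution gives a small error.* Suppose $Mx=b$ has a solution with $B$ nonzero entries, and measure the feet of the corresponding probe columns. By the first two readings, every hidden eigenvector vanishes at all source feet. Lemma 4(b) bounds the error at these feet by $2^p$, so the error at each target is at most $1+\Gamma^22^p$. Lemma 4(a) bounds the error at every other node by $2^p\Gamma^2$. Hence
$$\mathrm{OPT}\le n2^{p+1}\Gamma^2.\tag{5}$$

*A small error gives a sparse solution.* Let $J(S)\le2^n\mathrm{OPT}$. If $|S|>m$, any solution of $Mx=b$ will do. Otherwise, let $R$ be the set of rows and $Z$ the set of probe cells that contain a sensor. It suffices to show that $b\in\operatorname{span}\{M_j:(i',j)\in Z\}$.

Suppose not. Some source column contains no sensor, even counting its target $\mathsf t$. Since (4) has no solution, the form $\sum_i\alpha_ig_i^Tb$ is not a linear combination of the forms
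$$\alpha_{i'}\quad(i'\in R),\qquad\sum_{i<i'}\alpha_ig_i^TM_j\quad((i',j)\in Z).$$
Thus some rational $\alpha$ of polynomial length makes all these forms zero and has $\sum_i\alpha_ig_i^Tb=1$. The corresponding eigenvector $z$ for that source column is hidden, and $|z_{\mathsf t}|=\Gamma$. Its other entries do not depend on $\Gamma$. By Cramer's rule, we may take $p$ large enough that they form a vector of norm at most $2^p$, for all $R$ and $Z$.

Consider any $S$-trajectory from $\mathsf t$. Since $\mathsf t$ is unmeasured and feeds nothing, $(\xi_k)_{\mathsf t}=0$ for $k\ge1$. Lemma 4(c) then gives $\|\xi_k\|_2\ge\rho^k\Gamma2^{-p}$ for $k\ge1$. Therefore
$$J(S)\ge\Gamma^22^{-2p}\frac{\rho^2}{1-\rho^2}\ge\Gamma^42^{-2p-2}>2^n\cdot n2^{p+1}\Gamma^2.$$
By (5), this contradicts $J(S)\le2^n\mathrm{OPT}$. ∎

### C. A classification of minor-closed classes

**Corollary 2.** Suppose $P\ne NP$. Fix a minor-closed class $\mathcal G$ of graphs, $\Delta\ge3$ and $\kappa\ge0$. Consider Problem 1 under Assumption 1(a) on the graphs in $\mathcal G$ of maximum degree at most $\Delta$. The following table holds for polynomial-time algorithms and every fixed $\varepsilon>0$.

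| Class $\mathcal G$ | Sensors sufficient for error $(1+\varepsilon)\mathrm{OPT}$ | Sensors insufficient for error $2^n\,\mathrm{OPT}$ |
|---|---|---|
| Excludes some planar graph | $(1+\varepsilon)B$ | $B+n^{1-\delta}$ for every $\delta\in(0,1)$, if $\mathcal G$ contains all trees |
| Contains all planar graphs, but not all graphs | $B+\varepsilon\sqrt{nB}$ | $cB$ for every constant $c$ |
| All graphs | $n$ (trivially) | $B+\varepsilon_0n$ for some $\varepsilon_0>0$ |

In particular, error $(1+\varepsilon)\mathrm{OPT}$ can be achieved with $(1+\varepsilon)B$ sensors for every $\varepsilon>0$ if and only if $\mathcal G$ has bounded treewidth.

*Proof.* A minor-closed class has bounded treewidth if and only if it excludes a planar graph [23]. If it excludes any graph, its members of bounded degree are $(\sigma,1/2)$-separable for some $\sigma$ [18]. Now apply Theorems 2–4. The hard instances with $V=0$ satisfy Assumption 1(a) for every $\kappa$. ∎

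## V. Conclusions

For bounded-degree networks with independent noises and local sensing, we showed that a few additional sensors make the KFSS problem approximable to any fixed accuracy when the graph has small separators, without any stability assumption. Among minor-closed classes, and assuming $P\neq NP$, an arbitrarily small relative increase in the budget suffices exactly when the treewidth is bounded.

The exponent in our running time is large, and faster schemes would be of practical interest. Our evidence that the planar overhead $\sqrt n$ has the right exponent is conditional on the hardness of the sparsest solution problem. We have not derived it from $P\ne NP$ alone.

## Appendix

### Proof of Lemma 1

If $S$ is not detectable, there is $z\ne0$ with $Az=\mu z$, $|\mu|\ge1$ and $C_Sz=0$. Choose $i$ with $z_i\ne0$. Every $S$-trajectory from $i$ has $z^T\xi_k=\mu^kz_i$, so its cost is infinite.

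If $S$ is detectable, let $\Sigma=\Sigma(S)$ and $H=C_S\Sigma C_S^T+V_S$. Then $H\succ0$, because $\Sigma\succeq W$ and either $C=I$ or $V\succ0$. Regard $u_k$ as a vector indexed by $S$. Completing the square with (1) gives
$$\|\xi_k\|_W^2+\|u_k\|_{V_S}^2+\|\xi_{k+1}\|_\Sigma^2-\|\xi_k\|_\Sigma^2=\|u_k+H^{-1}C_S\Sigma A^T\xi_k\|_H^2.\tag{6}$$
Finite cost forces $\xi_k\to0$, so summing (6) shows that the cost is at least $\Sigma_{ii}$. The feedback that makes the right side zero has all partial costs at most $\Sigma_{ii}$. ∎

### Proof of Lemma 2

Let $\nu(X)$ be the number of sensors of $S^*$ sited in $X$.

*Bounded treewidth.* Compute a rooted tree decomposition of width at most $t$ [24], and duplicate bags so that each has at most two children. For each node of $G$, insert a tree vertex just above its highest bag and hang the node there as a leaf. Remove empty branches and suppress vertices with one child. This gives a hierarchy.

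For each cluster $X$ that is not a single leaf, there is a bag such that $X$ consists of all nodes whose highest bag is strictly below it, and some nodes whose highest bag equals it. Consider an edge leaving $X$. Its outer endpoint occurs in the subtree of that bag, but its highest bag is not strictly below. So it belongs to that bag. Thus at most $\Delta(t+1)$ edges leave any cluster.

Partition a cluster $X$ recursively. If $\nu(X)\le2\ell$, keep it whole. Otherwise, choose a minimal cluster $Y\subseteq X$ with $\nu(Y)\ge\nu(X)-\ell$. Since $\nu(Y)>\ell\ge\Delta$, it has children $Y_1,Y_2$. By minimality, $\nu(Y_1),\nu(Y_2)<\nu(X)-\ell$. Keep $X\setminus Y$, which holds at most $\ell$ sensors, and recurse on the children.

The number of splits is at most $\max(0,\nu(X)/\ell-1)$. This follows by induction when $\nu(X)>2\ell$:

- If both children hold at least $\ell$ sensors, the count is at most $1+\nu(X)/\ell-2$.
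- If only one does, say $Y_1$, it is at most $\nu(Y_1)/\ell<\nu(X)/\ell-1$.
- If neither does, it is $1<\nu(X)/\ell-1$.

Each split cuts only edges leaving $Y_1$ or $Y_2$. Hence there are at most $2\Delta(t+1)B/\ell$ cut edges.

*Separable graphs.* Build the hierarchy by recursive separation. Starting at the root, split a cluster $X$ into its children whenever $\nu(X)>2\ell$. Put $n_j=(2/3)^jn$. The clusters with size in $(n_{j+1},n_j]$ are disjoint, so at most $\min\{B/\ell,\,3n/(2n_j)\}$ of them are split. The number of cut edges is thus at most
$$\sigma\sum_{j:\,n_j\le n\ell/B}\frac B\ell\,n_j^\gamma+\sigma\sum_{j:\,n_j>n\ell/B}\frac{3n}2\,n_j^{\gamma-1}.$$
Both sums are geometric, and each is $O((B/\ell)^{1-\gamma}n^\gamma)$. ∎

### Proof of Lemma 3

Let $N_j$ be the space of dual states that can be steered to zero in $j$ steps. It is the preimage under $(A^T)^j$ of the range of $[C_S^T\ \cdots\ (A^T)^{j-1}C_S^T]$, so a basis can be computed in polynomial time. The space $N_n$ is $A^T$-invariant and contains the range of $C_S^T$.

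Choose a basis of $\mathbb R^n$ adapted to $N_1\subseteq\dots\subseteq N_n$. Solving one linear system per basis vector gives a feedback $F$ of polynomial length such that $\Phi=A^T+C_S^TF$ maps each $N_j$ into $N_{j-1}$. No control affects the quotient $\mathbb R^n/N_n$. Hence $\Phi$ is stable exactly when $S$ is detectable. Stability holds exactly when the linear equation
$$X=\Phi^TX\Phi+W+F^TV_SF$$
has a unique solution and that solution is positive definite. This decides detectability. The solution has polynomial length, and its diagonal bounds that of $\Sigma(S)$ by Lemma 1.

For detectable $S$, consider the matrices $X\succeq0$ satisfying the linear matrix inequality
$$\|\xi\|_X^2\le\|\xi\|_W^2+\|u\|_{V_S}^2+\|A^T\xi+C_S^Tu\|_X^2\qquad\text{for all }\xi,u.$$
This set contains every $X$ with $0\preceq X\preceq W$, and it contains $\Sigma(S)$ by (6). Summing along an optimal trajectory shows that $X_{ii}\le\Sigma(S)_{ii}$ throughout the set. Thus $\Sigma(S)_{ii}$ is the maximum of $X_{ii}$ over a convex set with known inner and outer balls of polynomial description length. The ellipsoid method [25] computes it to additive accuracy $\eta W_{ii}\le\eta\Sigma(S)_{ii}$ in the stated time. ∎

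### Proof of Lemma 4

(a) An oscillator preserves $x_o^2-\theta x_ox_{o'}+x_{o'}^2$, so its powers have norm at most $\sqrt3$. Paths through the relays have length at most $n$. Hence $\sup_k\|A_0^k\|_2^2\le2^p$ for a suitable polynomial $p$. Now use the zero control in Lemma 1.

(b) Let $U$ be the complexified unobservable subspace of $(A_0,C_S)$. The nonzero eigenvalues are semisimple, so $A_0^nU$ is spanned by hidden eigenvectors. Therefore $(A_0^T)^n\mathbf e_i$ annihilates $U$, and lies in the range of $[C_S^T\ \cdots\ (A_0^T)^{n-1}C_S^T]$. This gives a trajectory $(\xi_k,u_k)$ for $A_0$ that vanishes from time $n$ on. By Cramer's rule, it can be chosen with cost at most $2^p$. Then $(\rho^k\xi_k,\rho^{k+1}u_k)$ is a trajectory for $\rho A_0$ with no larger cost.

(c) If $A_0z=\mu z$, then (2) gives $z^T\xi_{k+1}=\rho\mu\,z^T\xi_k$, and $|\mu|=1$. Hence $\Sigma(S)_{ii}\ge|z_i|^2/(\|z\|_2^2(1-\rho^2))$. Sum over $i$. ∎

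### Proof of Lemma 5

By hypothesis, the vector in parentheses in (4) is nonzero for every $i$ and $\beta$.

(a) There are $m\ge d$ consecutive indices outside $R$. The vector in parentheses is the same for all of them, and the corresponding $g_i$ span $\mathbb R^d$. So (4) cannot hold.

(b) Fix $R$ and $Z$, and reveal the vectors $g_i$ with $i\notin R$ one at a time. Suppose the equations revealed so far have a solution, and fix one. The next equation holds at that solution with probability at most $1/(100m)$. So this also bounds the probability that the affine solution set stays unchanged.

There are at least $3m$ equations and at most $m$ unknowns. If the whole system is solvable, at least $2m$ equations leave the solution set unchanged. This has probability at most $2^{4m}(100m)^{-2m}$. There are at most $2^{4m}(4m^2+1)^m$ pairs $(R,Z)$. The total failure probability is therefore at most $(256\cdot5/10^4)^m<1/4$. ∎
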